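# Similarity Search at Additive Cost: Reporting k Near Neighbors without Paying for Duplicates or Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Meisburger and Shrivastava (SLASH, 2020) report the near neighbors of a query without computing distances. If at most $k$ points lie within distance $cr$ of the query, their theorem uses $n^{\rho_0/(1-\rho_0)}$ aggregations of sketches of size $O(k)$. Here $\rho_0<1/2$ is the LSH exponent, and the data are i.i.d. We remove both assumptions and make the dependence on $k$ additive. For every LSH family, a mergeable linear sketch answers the query by reading $\tilde O(n^{\rho_0}+k)$ words. A second, data-dependent index makes the running time itself additive. For Jaccard, Hamming and angular distance it runs in time $n^{\varepsilon}(n^{\bar\rho}+k)$ and space $n^{1+\bar\rho+\varepsilon}$, where $\bar\rho=\frac{3c-1}{4c^2-3c+1}<\frac1c$. The best previous additive bound that we know has exponent $(2c-1)/c^2$. With other parameters, the index reports up to $n^{1/(4c-3)}$ neighbors in time $n^{1/(2c-1)+\varepsilon}$, which matches the best known time for finding one neighbor in the same space.

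## 1 Introduction

A similarity search query usually asks for many neighbors. Given $n$ points and a query $q$, we want every point within distance $r$ of $q$ and no point beyond distance $cr$. The instance is *$k$-bounded* if at most $k$ points lie within distance $cr$. We access the points only through a locality sensitive hash (LSH) family with collision probabilities $p_1>p_2$ and exponent $\rho_0=\ln p_1/\ln p_2$.

**The SLASH theorem:** The main theorem of [1] assumes i.i.d. data and $\rho_0<1/2$. It answers a $k$-bounded query by merging $n^{\rho_0/(1-\rho_0)}$ heavy-hitter sketches of size $O(k)$. Its cost is therefore $k\,n^{\rho_0/(1-\rho_0)}$.

**Other ways to avoid distances:** FLINNG [2] uses group testing, and its query bound is at least $\sqrt n$. Christiani [3] replaces distance computations by comparisons of short hash signatures. So the exponent $\rho_0$ is already available without distances when $k$ is constant. The remaining difficulty is the dependence on $k$, and it persists when distances are allowed.

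**Too many duplicates in the LSH algorithm:** A point very close to $q$ appears in almost every bucket that $q$ probes. Ahle, Aumüller and Pagh [4] reduce the resulting cost to the form $k(n/k)^{\rho}$. They identify an additive bound as the best one can hope for from LSH, and approach it by multi-probing in certain cases. Aumüller, Christiani, Pagh and Silvestri [5] propose hash families with flat collision curves to limit duplicates.

**Data-dependent hashing:** In Hamming space, one neighbor can be found in time $n^{1/(2c-1)+o(1)}$ and space $n^{1+1/(2c-1)+o(1)}$ [6]. Splitting the data into $k$ random groups gives reporting time about $k(n/k)^{1/(2c-1)}$. The trade-off of [7] stores each point about $n^{\rho_u}$ times, and hence reports in time about
$$n^{\rho_q}+k\,n^{\rho_u},\qquad c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}=\sqrt{2c-1}.\tag{1}$$
This is additive at $\rho_u=0$, as recorded in [8, Table 1], but there $\rho_q=(2c-1)/c^2$. Much larger space permits faster queries. Like [1], we consider indexes whose size is at most about $n$ times the query cost.

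**Our Focus and Contributions:** We give two indexes for worst-case data. Theorem 1 states their guarantees.

**1. Additive aggregation cost.** The first index is a linear sketch, which machines can build independently from a shared seed. A query reads $\tilde O(n^{\rho_0}+k)$ words, for every $\rho_0<1$.

**2. Additive running time.** The second index, our main contribution, avoids generating the duplicates. For every LSH family, it improves $k(n/k)^{\rho_0}$ by a polynomial factor whenever $k=n^\beta$ with $0<\beta<1$. For Jaccard, Hamming and angular distance, it gives a fully additive bound with exponent below $1/c$.

## 2 Background

### 2.1 Locality Sensitive Hashing

A family is $(r,cr,p_1,p_2)$-sensitive for a distance $D$ if pairs with $D\le r$ collide with probability at least $p_1$, and pairs with $D>cr$ collide with probability at most $p_2$. Throughout, $0<p_2<p_1<1$ are constants and
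$$C=\frac{1-p_2}{1-p_1}.$$
For MinHash, bit sampling and SimHash, the probability of not colliding is proportional to the distance. For these families $C=c$.

### 2.2 Signatures and Frequency Based Filtering

Let $d=\lceil2\ln^3n\rceil$. Draw $h_1,\dots,h_d$ independently from the family, and compose each with an independent universal hash function into $[d]$. The *signature* of $x$ is $(h_1(x),\dots,h_d(x))$. The *agreement* $a(x,y)$ is the fraction of these functions on which $x$ and $y$ collide. Working from such a pool of functions follows [3].

Put $a_1=p_1-1/\ln n$ and $a_2=p_2+2/\ln n$, and fix $q$. Let $\mathcal E$ be the event that all data points within $r$ have agreement at least $a_1$ with $q$, and all those beyond $cr$ have agreement at most $a_2$. Hoeffding's inequality and a union bound give $\Pr[\mathcal E]\ge1-n^{-3}$.

Call $x$ *close* if $a(q,x)>a_2$. On $\mathcal E$, there are at most $k$ close points, and $\{x:a(q,x)\ge a_1\}$ is a correct answer. Both indexes compute this set.

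We identify $x$ with the unit vector $d^{-1/2}\sum_i e_{(i,h_i(x))}\in\mathbb R^{d^2}$, so that $a(x,y)=\langle x,y\rangle$.

## 3 Our Indexes

### 3.1 Subtract What Is Already Known

The signature of a recovered point tells us which of the query's buckets contain it. If buckets carry linear sketches, we can subtract that point from all of them and read only what is new. This applies the idea of set reconciliation [9] to the dyadic counters used for heavy hitters [10]. It saves reads, but the subtractions still take time.

### 3.2 Hash Toward the Query, Then Away from It

To save time, we build a separate tree for each target agreement $p$. Treating distance levels separately is familiar from density estimation [11]. Each step of the tree is calibrated so that a point of agreement $p$ survives about once.

Ordinary steps remove far points but duplicate points of agreement above $p$. Steps that favor *dissimilar* points, obtained by negating the query as in [5], undo the duplication. Applied blindly, they would also undo the removal of far points.

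We therefore split each node into cells in which almost all points have nearly the same agreement with the query. This is a version of the decomposition of Andoni and Razenshteyn [6]. The query learns this typical agreement from a few pivots, and so knows whether far points or duplicates dominate the cell.

The new ingredient is the rule that selects the next step, together with its analysis. One number, the *slope*, records how strongly the path so far favors high agreement. The rule reduces the slope only in cells dominated by duplicates, and stops before it becomes substantially negative.

## 4 Overall Algorithm and Implementation Details

Both indexes store each point's signature under its identifier in $[n]$.

### 4.1 The Counter Index

**Pre-processing Phase:** Let $K=\lceil\ln n/\ln(1/a_2)\rceil$ and $L=\lceil4a_1^{-K}\ln n\rceil$. For each $j\in[L]$, the key $H_j$ consists of $K$ signature positions, sampled independently with replacement. For each table, key value and dyadic interval $I$ of identifiers, count the points of that bucket whose identifiers lie in $I$. Store the nonzero counters in a dictionary.

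**Querying:** Process table $1$, then the batches of tables $(2^{i-1},2^i]$ for $i=1,2,\dots$. Let $U$ be the set of close points found in earlier batches. For each table $j$ of the current batch, in parallel:

1. Compute $U_j=\{x\in U:H_j(x)=H_j(q)\}$.
2. Descend the dyadic tree of the query's bucket. Abandon an interval $I$ if its counter equals $|U_j\cap I|$.
3. At each remaining leaf, fetch that point's signature. We call this a *discovery*.

Return the discovered points of agreement at least $a_1$.

### 4.2 The Tree Index

**Initialization:** There are two variants. The *hash variant* has $\rho=\rho_0$, and the *cap variant* has $\rho=1/(2C-1)$.

We run the construction with $(p_1-\delta,\,p_2+2\delta)$ in place of $(p_1,p_2)$, for a small constant $\delta>0$, and keep the old names. All exponents below are continuous, so the change is absorbed in $\varepsilon$. For large $n$ we then have
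$$a_1\ge p_1,\qquad a_2\le p_2-\delta.\tag{2}$$
Set
$$\lambda=\frac{\rho}{1-\rho},\qquad \sigma=\frac{1-\rho}{1+\rho},\qquad w=\frac{(1-\rho)(1-p_1)}2=\frac{\sigma(1-p_1)}{1+\sigma}.$$
The construction has two budgets, $G\in[0,1]$ and a constant $\Delta\ge0$. It also uses a small constant $\eta\le\delta$ and a large constant $S$. Put $b=(\ln n)/S$ and $\theta=e^{-(\lambda+1)b}$.

**Cells:** A *cell* is a nonempty set $P$ of data points with a list $Y$ of pivots, such that each pivot has the same agreement with all points of $P$. All points of $P$ then have the same projection $z$ onto $\operatorname{span}Y$. Write $v^\perp$ for the component of $v$ orthogonal to this span, and let $R=\sqrt{1-\|z\|^2}$.

The *baseline* of $q$ in the cell is $m=\langle q,z\rangle$. For $x\in P$ we have $\|x^\perp\|=R$ and
$$a(q,x)=m+\langle q^\perp,x^\perp\rangle,\qquad R\,\|q^\perp\|\le1-m.\tag{3}$$
The inequality holds because $m+R\|q^\perp\|\le\|z\|\,\|q-q^\perp\|+R\|q^\perp\|\le1$, by Cauchy–Schwarz.

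The baseline is a linear function of the *profile* $(a(q,y))_{y\in Y}$, which takes at most $(d+1)^{|Y|}$ values. A cell is *regular* if, for every unit vector $q$, at most $\theta|P|$ of its points satisfy $|\langle q,x\rangle-m|>\eta$. Lemma 1 splits any cell into regular ones.

**Steps:** Fix a target $p\ge p_1$. A *step* creates random subsets of a cell, called children, and tells the query which ones to follow. Children keep the pivots of their parent. Empty children are discarded.

A *Gaussian step* uses spherical cap filters as in [7]. It is specified by a threshold $t$ and an affine function $\alpha(u)=A+B(u-m)$ with $|A|<1$ and
$$|A|+|B|(1-m)\le1.\tag{4}$$
Define
$$\hat x=\Big(\sqrt{1-|A|}\,\frac{x^\perp}R,\ \sqrt{|A|},\ 0\Big),\qquad 
\hat q=\Big(\frac{BR\,q^\perp}{\sqrt{1-|A|}},\ \operatorname{sgn}(A)\sqrt{|A|},\ *\Big).$$
If $R=0$, replace $x^\perp/R$ by a fixed unit vector. By (3) and (4), the last coordinate can be chosen so that $\|\hat q\|=1$. Also $\|\hat x\|=1$ and $\langle\hat q,\hat x\rangle=\alpha(a(q,x))$.

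Draw $M=\lceil\exp(t^2/(1+\alpha(p))+3t)\rceil$ independent standard Gaussian vectors. Each such vector $\zeta$ defines the child $\{x\in P:\langle\zeta,\hat x\rangle\ge t\}$. The query follows this child if $\langle\zeta,\hat q\rangle\ge t$.

A *hash step* builds $\lceil p^{-K'}\ln^2n\rceil$ tables. Each is keyed by $K'=\lceil b/\ln(p_1/p_2)\rceil$ independently sampled signature positions. The children are the buckets, and the query follows its own buckets.

We use the following steps. Lemma 2 explains the last three columns.

| Step | Construction | Slope $s$ | Load $\ell$ | Gain $g$ |
|---|---|---|---|---|
| attract (hash variant) | hash step | $\frac1{p\ln(p_1/p_2)}$ | $\lambda$ | $1$ |
| attract (cap variant); repel (both variants) | $\alpha(u)=\sigma\frac{u-m}{p-m}$, $t^2=\frac{1+\sigma}\sigma b$ | $\frac1{(1+\sigma)(p-m)}$ | $\lambda$ | $1$ |
| flatten | $\alpha(u)=\frac{p-u}{1-p_1}$, $t^2=(1-p_1)b$ | $-1$ | $\frac{1-p_1}2$ | $0$ |

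**Pre-processing Phase:** Build one tree for each multiple $p$ of $1/d$ in $[a_1,1]$. The root is the whole dataset, with no pivots. Split each node into regular cells and store their identifier lists.

On the path to a node, let $i$ count the attract and repel steps, let $j$ count the flatten steps, and let $\kappa$ be the sum of the slopes. For each regular cell and each profile with $m\in[-1,1]$, apply the first matching rule, using fresh randomness, and recurse on the children.

1. If $i\ge GS$, stop.
2. If $m\le p_2$, attract.
3. If $m\le p$ or $\kappa\le0$, stop.
4. If $m\ge p+w$, repel.
5. If $j<\Delta S$, flatten.
6. Otherwise, stop.

**Querying:** Start at every root. At a node, visit all its regular cells. In each cell, compute the profile and look up the corresponding action. If it is a stop, collect the cell's identifiers. Otherwise follow the children selected by the step. Return the collected points of agreement at least $a_1$.

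## 5 Analysis of Algorithm: Correctness and Computation Complexity

We work in the real RAM with Gaussian sampling, and treat evaluating an LSH function as a unit-cost operation that returns one word. The notation $\tilde O$ hides powers of $\log n$. The two variants have the exponents below, where $p_*=p_1+(1-\rho_0)(1-p_1)/2$ and $\xi=(1-p_1)/(2p_1)$.

| Variant | $\rho$ | $\gamma$ | $\bar\rho$ |
|---|---|---|---|
| hash | $\dfrac{\ln(1/p_1)}{\ln(1/p_2)}$ | $\dfrac{\ln(p_*/p_1)}{\ln(p_*/p_2)}$ | $\dfrac{\ln(1/p_1)+\xi}{\ln(1/p_2)+\xi}$ |
| cap | $\dfrac1{2C-1}$ | $\dfrac1{4C-2}$ | $\dfrac{3C-1}{4C^2-3C+1}$ |

In both rows, $0<\gamma<\rho<\bar\rho<1$.

**Theorem 1 [Main Result].** *Fix an $(r,cr,p_1,p_2)$-sensitive family, a constant $\varepsilon>0$, and either row of the table. For every dataset of $n$ points there are indexes with the following expected costs on $k$-bounded queries, $1\le k\le n$.*

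1. *A linear sketch of the dataset, with size and construction time $\tilde O(n^{1+\rho_0})$. A query reads $\tilde O(n^{\rho_0}+k)$ words in $O(\log^2n)$ rounds of lookups, and takes time $\tilde O(kn^{\rho_0})$.*
2. *An index with size and construction time $O(n^{1+\bar\rho+\varepsilon})$ and query time*
$$O\big(n^{\varepsilon}(n^{\bar\rho}+k)\big).$$
3. *An index with size and construction time $O(n^{1+\rho+\varepsilon})$ and query time*
$$O\big(n^{\varepsilon}(n^{\rho}+k(n/k)^{\gamma})\big).$$

*For each fixed query, with probability $1-O(n^{-3})$, the answer contains every point within distance $r$ and no point beyond distance $cr$. The distance $D$ is never evaluated. Only the third index needs to know $k$.*

**Proof:** Given in the Appendix.

**Additive cost below $1/c$:** When $C=c$, the cap variant has $\bar\rho<1/c$, since $(4c^2-3c+1)-c(3c-1)=(c-1)^2$. For large $c$, $\bar\rho\sim3/(4c)$, whereas the additive case of (1) has exponent $\sim2/c$. As $c\to1$, the gap $1-\bar\rho$ is linear in $c-1$, whereas the gap in (1) is quadratic.

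**Many neighbors at the cost of one:** Part 3 takes time $O(n^{\rho+\varepsilon})$ for all $k\le n^{(\rho-\gamma)/(1-\gamma)}$. For the cap variant this range is $k\le n^{1/(4C-3)}$. At this space, a smaller time exponent would improve on [6, 7] even for a single neighbor.

**What replaces distances:** The indexes store hash values and no data vectors. The final test counts collisions over the $d$ stored hash values of each candidate. The tree index also takes inner products of the query's signature with pivots and Gaussian vectors.

**Distribution across machines:** With global identifiers, the counters of a union of disjoint shards are the sums of their counters. Reading one is an aggregation of a single integer. The tree index is not a linear sketch, but each machine can build one for its shard. On $\mathcal E$, the machines then return at most $k$ identifiers in total.

## 6 Evaluations and Results

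We compare bounds and report no experiments. Take MinHash with Jaccard similarities $p_1=0.8$ and $p_2=0.4$, so that $c=3$. The entries are exponents of $n$ in the query time, omitting $\varepsilon$.

| Method | $k=1$ | $k=n^{1/9}$ | $k=n^{2/7}$ |
|---|---|---|---|
| SLASH [1] | 0.322 | 0.433 | 0.608 |
| $k(n/k)^{\rho_0}$, as in [4] | 0.244 | 0.328 | 0.460 |
| $k$ groups with [6] | 0.200 | 0.289 | 0.429 |
| Best choice in (1) | 0.200 | 0.248 | 0.343 |
| **Theorem 1** | **0.200** | **0.200** | **0.286** |

In the last column our exponent equals that of $k$, which no algorithm can beat when there are $k$ points to report.

## 7 Implications and Conclusion

The product of $k$ and the number of tables in the SLASH bound can be replaced by a sum. For words read, this holds at the classical LSH exponent. For running time, it holds at the single-neighbor exponent up to a polynomial value of $k$, and at the larger exponent $\bar\rho$ for all $k$. We do not claim that $\bar\rho$ is optimal. We leave open whether time $n^{\varepsilon}(n^{1/(2c-1)}+k)$ is possible for every $k$ in space $n^{1+1/(2c-1)+\varepsilon}$.

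## Appendix: Proof of Main Theorem

Take $n$ large, fix the query, and condition on the signatures. We prove the bounds when at most $k$ points are close, which holds on $\mathcal E$. Outside $\mathcal E$, the bounds of A.1 and Proposition 3 apply with $n$ in place of $k$. They are $O(n^3)$ for the parameters we use, so this case adds $O(1)$ to the expected query cost.

### A.1 The Counter Index

Since $\ln a_1/\ln a_2=\rho_0+O(1/\ln n)$, we have $L=O(n^{\rho_0}\log n)$. Each point contributes its signature and $O(L\log n)$ counter increments, independently of the other points. This gives linearity and the construction bounds.

The set $U_j$ is contained in the query's bucket in table $j$. So a counter exceeds $|U_j\cap I|$ exactly when $I$ contains a bucket member outside $U_j$. The descent therefore discovers exactly these members. It reads one root counter per table, and $O(\log n)$ counters and one signature per discovery. A point of agreement at least $a_1$ misses all tables with probability at most $(1-a_1^K)^L\le n^{-4}$. This proves correctness.

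Points that are not close cause at most $nLa_2^K\le L$ discoveries in expectation. Now let $x$ be close, and put $\pi=a(q,x)^K$. It can be discovered in batch $i$ only if it missed the first $2^{i-1}$ tables. Its expected number of discoveries in that batch is thus at most $2^{i-1}\pi(1-\pi)^{2^{i-1}}\le1$. The expected total is $O(L+k\log n)$.

There are $O(\log n)$ batches, each taking $O(\log n)$ rounds. Computing and sorting the sets $U_j$ takes time $\tilde O(kL)$. This proves part 1.

### A.2 Splitting into Regular Cells

From now on, constants in $O(\cdot)$ inside exponents and slope bounds depend only on $p_1,p_2,\Delta$. Factors $n^{o(1)}$ may also depend on $\eta$ and $S$. Put
$$\phi=\theta\eta^2/4,\qquad J=\lceil4/\eta^4\rceil,\qquad W=(d+1)(2+\phi^{-1}\ln n)=n^{O(1/S)}.$$

**Lemma 1.** *In time $|P|\,n^{O(1/S)}$, a cell can be partitioned into cells whose pivot lists extend its own, such that:*

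- *each new pivot increases $\|z\|^2$ by at least $\eta^4/4$;*
- *for each $h\ge0$, at most $W^h$ cells have exactly $h$ new pivots;*
- *all the cells are regular, except with probability $n^{-\omega(1)}$.*

*Proof.* For $y\in P$, let $N(y)=\{x\in P:|\langle x^\perp,y^\perp\rangle|\ge\eta^2/2\}$. Call $y$ *popular* if $|N(y)|\ge\phi|P|$.

Suppose the cell is not regular. Then some unit vector $q$ has $|\langle q^\perp,x^\perp\rangle|>\eta$ for all $x$ in a set $Q\subseteq P$ with $|Q|>\theta|P|$. With suitable signs, $\|\sum_{x\in Q}\pm x^\perp\|\ge\eta|Q|$. Squaring gives
$$\sum_{x,y\in Q}|\langle x^\perp,y^\perp\rangle|\ge\eta^2|Q|^2.$$
Each term is at most $1$, so at least $\eta^2|Q|^2/2$ terms are at least $\eta^2/2$. Hence at least $\eta^2|Q|/4$ points $y$ have $|N(y)|\ge\eta^2|Q|/4$. At least a $\phi$ fraction of $P$ is therefore popular.

The procedure tests $\lceil\phi^{-1}\ln^2n\rceil$ random points for popularity. If none is popular, it outputs the current cell. An irregular cell passes this test with probability at most $e^{-\ln^2n}$.

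If it finds a popular $y$, it removes $N(y)$ from $P$ and groups $N(y)$ by the value of $a(x,y)$. This gives at most $d+1$ cells with the additional pivot $y$. It recurses on these, and repeats on what remains of $P$.

In each new cell, $\|z\|^2$ has increased by $\langle x^\perp,y^\perp\rangle^2/\|y^\perp\|^2\ge\eta^4/4$. So the recursion depth is at most $J$. Each removal takes at least a $\phi$ fraction of the remaining points. Thus one call makes at most $W$ recursive calls and directly outputs at most one cell. This gives the count $W^h$. Each recursion level takes time $\tilde O(|P|\phi^{-2})$. A union bound over the tests finishes the proof. ∎

Children inherit their pivots and $\|z\|\le1$. Hence $|Y|\le J$ throughout the tree.

The tree has depth at most $H=(G+\Delta)S+2=O(S)$. A step makes at most $n^{O(1/S)}$ copies of a point, and applying it to one point or query takes time $n^{O(1/S)}$. So the index has polynomial size in the worst case.

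We may therefore assume that all output cells are regular. Formally, compare with a procedure that is handed a popular point whenever sampling fails on an irregular cell. The two constructions coincide except with probability $n^{-\omega(1)}$, which affects neither the expected costs nor the stated success probability.

### A.3 One Step

For $v\ge0$, define
$$\psi(v)=\frac{\ln(1+v/p_1)}{\ln(p_1/p_2)}\quad\text{(hash variant)},\qquad 
\psi(v)=\frac{v}{(1+\sigma)(p_1-p_2)+\sigma v}\quad\text{(cap variant)}.$$
Both functions are increasing and concave, with $\psi(0)=0$ and $\psi'(0)$ finite.

**Lemma 2.** *Every prescribed step is well defined. Its slope is $O(1)$ in absolute value, positive for attract steps and negative otherwise. Let $x\in P$ have agreement $u$ with a query that takes this step, and let $\mu$ be the expected number of followed children containing $x$. Then:*

(a) *If $u=p$, some followed child contains $x$ with probability at least $1-e^{-\ln^2n}$.*

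(b) *The expected number of followed children is at most $e^{b\ell}n^{o(1)}$. So is the expected number of children containing $x$, for every profile.*

(c) *$\mu\le e^{bs(u-p)}n^{o(1)}$. For an attract step with $u\ge p$, also $\mu\le e^{b\psi(u-p)}n^{o(1)}$.*

(d) *If $|u-m|\le\eta$, then $\mu\le e^{b(-g+O(\eta))}n^{o(1)}$.*

*Proof.* We first check (4).

- In a cap attract step, $A=0$ and $\sigma=\frac{p_1-p_2}{1-p_2}\le\frac{p-m}{1-m}$.
- In a repel step, $A=0$ and $\sigma(1-m)\le\sigma(1-p_1-w)=w\le m-p$.
- In a flatten step, $p<m<p+w$. So $|A|=\frac{m-p}{1-p_1}<\frac12$, and the left side of (4) is $\frac{1-p}{1-p_1}\le1$.

The claims about slopes follow because $p\ge p_1$, $p-m\ge p_1-p_2$ when attracting, and $m-p\ge w$ when repelling.

*Hash step.* Here $\mu=\lceil p^{-K'}\ln^2n\rceil u^{K'}$, and the tables are independent. This gives (a). Part (b) follows from $\lambda=\ln(1/p_1)/\ln(p_1/p_2)$. Also $\mu\le e^{bf(u)}n^{o(1)}$ with $f(u)=\ln(u/p)/\ln(p_1/p_2)$. The tangent of $f$ at $p$ and the inequality $p\ge p_1$ give (c). For (d), use $u\le p_2+\eta$.

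*Gaussian step.* Let $Z,Z'$ be standard Gaussians with correlation $\alpha$. Then $\Pr[Z\ge t]\le e^{-t^2/2}$ and
$$\Pr[Z,Z'\ge t]\le\Pr[Z+Z'\ge2t]\le e^{-t^2/(1+\alpha)}.$$
The joint probability is zero if $\alpha=-1$. For $\alpha=\alpha(p)\in\{0,\sigma\}$, integrating the density over $[t,t+1]^2$ gives
$$\Pr[Z,Z'\ge t]\ge\frac1{2\pi}\exp\Big(-\frac{(t+1)^2}{1+\alpha}-\frac1{4(1-\alpha)}\Big).$$
Since $t=\Theta(\sqrt{\ln n})$, multiplying this by $M$ gives $\Omega(e^t)\ge\ln^2n$. This proves (a).

Part (b) follows from $e^{3t}=n^{o(1)}$ and $t^2\big(\frac1{1+\alpha(p)}-\frac12\big)=b\ell$, where we use $\lambda=\frac{1-\sigma}{2\sigma}$.

Next, $\mu\le e^{bf(u)}n^{o(1)}$ with
$$f(u)=\frac{t^2}b\Big(\frac1{1+\alpha(p)}-\frac1{1+\alpha(u)}\Big).$$
This function is concave where $\alpha(u)>-1$, and it has $f(p)=0$ and $f'(p)=s$. For a cap attract step and $v\ge0$,
$$f(p+v)=\frac v{(1+\sigma)(p-m)+\sigma v}\le\psi(v).$$
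This proves (c).

Finally, suppose $|u-m|\le\eta$. In attract and repel steps, $|\alpha(u)|=O(\eta)$, so $f(u)\le-1+O(\eta)$. In flatten steps, $f(u)\le p-u\le\eta$. This proves (d). ∎

### A.4 The Whole Tree

**Proposition 3.** *Let*
$$\Lambda=\lambda G+\frac{(1-p_1)\Delta}2,\qquad \nu=\max_{0\le v\le w}\big(G\psi(v)-\Delta v\big).$$
*For suitable $\eta$ and $S$, the tree index has expected size and construction time $O(n^{1+\Lambda+\varepsilon})$, and expected query time*
$$O\big(n^\varepsilon(n^\Lambda+n^{1-G}+kn^\nu)\big).$$
*It collects every point of agreement at least $a_1$ with probability $1-n^{-\omega(1)}$.*

*Proof.* There are at most $d+1$ trees, so it suffices to treat one, with target $p$.

**Correctness.** Splitting a node loses no point. By Lemma 2(a), a point of agreement $p$ in a visited cell passes to a followed child, except with probability $e^{-\ln^2n}$. After at most $H$ steps it reaches a stop and is collected. Take a union bound over the points.

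**A counting principle.** Let $\Phi$ be a nonnegative function on cells whose total increases by a factor of at most $J+1$ under splitting. Suppose each step $e$ has a number $c_e>0$, fixed before its randomness is drawn, with the following property. Conditionally on the past, the expected total of $\Phi$ over the followed children is at most $c_e$ times its value on the parent cell.

Let $c(P)$ be the product of the $c_e$ along the path to $P$. By induction, the expected sum of $\Phi(P)/c(P)$ over visited cells at depth $h$ is at most $(J+1)^{h+1}\Phi(\text{root})$. The depth is bounded by a constant, so
$$\mathbb E\sum_{P\text{ visited}}\frac{\Phi(P)}{c(P)}\le n^{o(1)}\,\Phi(\text{root}).\tag{5}$$
Also, every path has $i\le GS+1$ and $j\le\Delta S+1$. Hence
$$\prod_e e^{b\ell_e}\le n^{\Lambda+O(1/S)}.\tag{6}$$

**Size and construction time.** Apply the same induction to $\Phi=|P|$, summing over all profiles and all children. By Lemma 2(b), each step contributes a factor $e^{b\ell_e}n^{o(1)}$. The profiles contribute at most $(d+1)^J=n^{o(1)}$ per level. By (6), the expected total size of all cells is $n^{1+\Lambda+O(1/S)}$. Each cell needs time and space $|P|n^{O(1/S)}$.

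**Number of visited cells.** Take $\Phi=W^{-|Y|}$. By Lemma 1, splitting multiplies its total by at most $J+1$. Take $c_e=e^{b\ell_e}n^{o(1)}$. Since $\Phi\ge W^{-J}$, (5) and (6) bound the expected number of visited cells by $n^{\Lambda+O(J/S)}$. The routing time obeys a bound of the same form.

It remains to bound the total size of the cells where the query stops.

**Stops by rule 1.** Take $\Phi=|P|$. Apply Lemma 2(d) to the points with $|u-m|\le\eta$, and Lemma 2(b) to the remaining fraction, which is at most $\theta$. Since $\theta e^{b\ell}\le e^{-bg}$ for every step, we may take
$$c_e=e^{b(-g_e+O(\eta))}n^{o(1)}.$$
A path ending by rule 1 has total gain at least $GS$ and length $O(S)$. So $c(P)\le n^{-G+O(\eta)}$. By (5), these cells have expected total size at most $n^{1-G+O(\eta)}$.

**Stops by rules 3 and 6.** In such a cell $m>p_2$. Call $x\in P$ *typical* for the cell if $|a(q,x)-m|\le\eta$. By regularity, at least half of the points are typical. By (2) and $\eta\le\delta$, every typical point is close. It thus suffices to fix a close point $x$, of agreement $u$, and count the stopping cells for which it is typical.

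Take $\Phi=\mathbf 1[x\in P]$ and $c_e=e^{bf_e}n^{o(1)}$, where $f_e$ is the smaller of the applicable exponents in Lemma 2(c). We claim that on the path to any such cell,
$$\sum_e f_e\le S\nu+O(\eta S+1).\tag{7}$$
We always have $\sum_e f_e\le\kappa(u-p)$ and $\nu\ge0$. A step of negative slope is taken only when $\kappa>0$, so $-O(1)\le\kappa\le O(S)$. There are three cases.

- Suppose $\kappa\le0$. Then $|\kappa|=O(1)$ and $|u-p|\le1$, which gives (7).
- Suppose $\kappa>0$ and $u\le p+\eta$. Then $\kappa(u-p)\le O(\eta S)$, which gives (7).
- Suppose $\kappa>0$ and $u>p+\eta$. Then $m>p$, so the stop was by rule 6. Hence $j\ge\Delta S$, and $v=u-p$ lies in $(0,w+\eta]$. Each attract step contributes at most $\psi(v)$, each repel step at most $0$, and each flatten step at most $-v$. The sum is at most $(GS+1)\psi(v)-\Delta Sv$. Since $\psi$ is Lipschitz, this gives (7).

By (5) and (7), $x$ is typical for at most $n^{\nu+O(\eta+1/S)}$ of these cells in expectation. Their expected total size is therefore at most $2k\,n^{\nu+O(\eta+1/S)}$.

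Each collected identifier costs $\tilde O(1)$ time. Choose $\eta$ small and then $S$ large, so that every term $O(\eta+J/S)$ above is less than $\varepsilon$. This choice is uniform in $G\in[0,1]$. ∎

### A.5 Choosing the Budgets

**Part 2.** Put
$$\bar\lambda=\lambda+\frac{(1-p_1)\psi'(0)}2,\qquad G=\frac1{1+\bar\lambda},\qquad \Delta=G\psi'(0).$$
Concavity of $\psi$ gives $\nu=0$. Moreover $\Lambda=1-G=\bar\lambda/(1+\bar\lambda)$. In the hash variant,
$$\bar\lambda=\frac{\ln(1/p_1)+\xi}{\ln(p_1/p_2)}.$$
In the cap variant, $\sigma=1-1/C$ and $p_1-p_2=(C-1)(1-p_1)$, so
$$\bar\lambda=\frac1{2(C-1)}+\frac C{2(2C-1)(C-1)}=\frac{3C-1}{2(2C-1)(C-1)}.$$
In both cases $\bar\lambda/(1+\bar\lambda)=\bar\rho$. Proposition 3 gives part 2.

**Part 3.** In the hash variant, $\psi(w)=\ln(p_*/p_1)/\ln(p_1/p_2)$. In the cap variant, $w=\rho(p_1-p_2)$, and so $\psi(w)=\rho/(2-\rho)$. In both cases $1-\gamma=1/(1+\psi(w))$.

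Write $k=n^\beta$, and take
$$\Delta=0,\qquad G=\min\{1-\rho,\ (1-\beta)(1-\gamma)\}.$$
Then $\Lambda=\lambda G\le\rho$ and $\nu=G\psi(w)$. The inequality $G(1+\psi(w))\le1-\beta$ gives
$$kn^\nu\le n^{1-G}=\max\{n^\rho,\ k(n/k)^\gamma\}.$$
Proposition 3 gives part 3. This completes the proof of Theorem 1. ∎
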